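\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{V}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Dom}{\mathcal{D}}
\DeclareMathOperator{\osc}{osc}
\renewcommand{\labelenumi}{\normalfont(\roman{enumi})}
\allowdisplaybreaks

\title{Optimal sample path regularity of Gaussian Whittle--Mat\'ern fields\\
on metric graphs of finite length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal modulus of continuity of Gaussian Whittle--Mat\'ern fields of order $\alpha>1/2$ on metric graphs of finite total length, which may have infinitely many edges. On compact graphs we obtain the exact order of the modulus for the field and its derivatives, including the logarithmic factors. On general graphs the Euclidean exponent $\alpha-1/2$ can fail as soon as $\alpha>1$. For $\gamma\le1$, the sample paths are $\gamma$-H\"older continuous on every graph of finite length if and only if $\gamma<\alpha-1/2$ and $\gamma\le\alpha/2$. The endpoint $\alpha/2$ is attained for $1<\alpha\le 2$, with a bound that depends on the graph only through its length. Both results belong to a scale of estimates, indexed by the volume growth of the graph, all of which are shown to be optimal.
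\end{abstract}

\section{Introduction}
Data collected along roads, rivers or blood vessels call for random fields that are indexed by all points of a network. Bolin, Simas and Wallin \cite{BSW} constructed such fields on any compact metric graph $\Gamma$ by solving
\begin{equation}\label{eq:spde}
(\kappa^2-\Delta)^{\alpha/2}(\tau u)=\mathcal W\qquad\text{on }\Gamma,
\end{equation}
where $\kappa,\tau>0$, $\alpha>1/2$, $\Delta$ is the Kirchhoff Laplacian and $\mathcal W$ is Gaussian white noise. The purpose of $\alpha$ is to control smoothness, and their main regularity result \cite[Theorem~3]{BSW} states that $u$ is $\gamma$-H\"older continuous for $\gamma<\min\{\alpha-1/2,1/2\}$, with similar statements for the derivatives of even order.

The theory has since been extended to variable coefficients \cite{BKKS} and to $\kappa=0$ \cite{BCSW}. The range of exponents was enlarged to $\gamma<\min\{\alpha-1/2,1\}$ in \cite[Propositions~2 and~3]{BRS}, where first and second derivatives are also treated. In \cite{ABS}, the domains of the fractional powers of the operator were described by Sobolev spaces of general order, which gives sharp regularity on that scale. Thus, on a fixed compact graph the exponents are those of a Mat\'ern process on the line. These results concern graphs with finitely many edges, and their constants depend on the graph. They do not tell us how smooth the field is on a network with very many short edges. Moduli of continuity for fractional Gaussian fields are known on some fractals \cite{BL}, but the proofs use two-sided volume and heat kernel estimates that a general network does not satisfy.

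In this work we find the optimal modulus of continuity for all $\alpha>1/2$, allowing countably many edges of finite total length. If balls of radius $r$ have measure $O(r^\theta)$, where $0\le\theta\le1$, the optimal exponent is
\[
\min\Bigl\{\alpha-\frac12,\ \frac{2\alpha-\theta}{4-2\theta},\ 1\Bigr\},
\]
and we identify the accompanying power of the logarithm in every case. Compact graphs have $\theta=1$, and for these the open ranges of exponents above are replaced by matching almost sure upper and lower bounds. The case $\theta=0$ imposes no condition on the graph. Here the exponent is $\alpha/2$ for $1<\alpha\le2$, and it is attained without a logarithmic correction. In particular, the field is Lipschitz continuous on all graphs of finite length exactly when $\alpha\ge2$. By comparison, the Lipschitz continuity of functions in the domain of $\Delta$ (see \cite{BM}) applies to $u$ only for $\alpha>5/2$.

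The difficulty is that the number of edges must not enter the estimates, so that union bounds over edges are unavailable. We use two arguments in their place. The first starts from Kirchhoff's representation of an electrical current as an average over spanning trees \cite{Kir}, in the determinantal form of \cite{EZ,KL}, and reduces the supremum of the gradient to the maximum of a process on an interval. We localize it by finite propagation speed, following the idea of \cite{CGT}. The second uses truncated Green functions to show that only few disjoint paths can carry increments of large variance.

Section~\ref{sec:graphs} fixes the notation and Section~\ref{sec:fields} defines the fields. The results are stated in Section~\ref{sec:reg} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:disc} contains a short discussion, and the facts about Gaussian processes that we use are collected in Appendix~\ref{app}.

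\section{Quantum graphs of finite length and notation}\label{sec:graphs}
\subsection{Metric graphs of finite length}
Throughout, $\Gamma$ is a connected metric graph with a finite or countable set $\mathcal E$ of edges and with finite vertex degrees. Loops and multiple edges are allowed. An edge $e$ is identified with $[0,\ell_e]$, and $f_e$ is the restriction of a function $f$ to $e$. We write $|S|$ for the Lebesgue measure of $S\subset\Gamma$ and assume that $\Gamma$ has \emph{finite length}, that is, $\ell:=|\Gamma|<\infty$. We call $\Gamma$ compact if $\mathcal E$ is finite. Paths pass through finitely many edges, $d(x,y)$ is the infimum of the lengths of the paths from $x$ to $y$, and $B(x,r)$ is the closed ball for $d$. We set
\[
\osc(f;h)=\sup\{|f(x)-f(y)|:d(x,y)\le h\}.
\]
For a function on $[0,\ell_e]$, such quantities refer to the distance $|t-t'|$.

A ball $B(x,r)\ne\Gamma$ contains a simple path of length $r$. Hence $|B(x,r)|\ge r$ for $r\le\ell$, and a maximal $\delta$-separated set is a $\delta$-net with at most $2\ell/\delta$ points for $\delta\le\ell$. Upper bounds on the volume are expressed by the condition
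\begin{equation}\label{eq:vol}
|B(x,r)|\le A\,\ell\,(r/\ell)^\theta,\qquad x\in\Gamma,\ r>0,
\end{equation}
where $\theta\in[0,1]$ and $A\ge1$. Every $\Gamma$ satisfies \eqref{eq:vol} with $\theta=0$ and $A=1$. A compact graph satisfies it with $\theta=1$ and $A=4\,\#\mathcal E$, since each edge meets $B(x,r)$ in a set of measure at most $4r$.

\subsection{The Laplacian}
Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $L_2(\Gamma)$. The space $H^1(\Gamma)$ consists of the continuous functions $f$ with $f_e\in H^1(e)$ for all $e$ and $\|f\|+\|f'\|<\infty$. For such $f$,
\begin{equation}\label{eq:H1}
|f(x)-f(y)|^2\le d(x,y)\|f'\|^2,\qquad |f(x)|^2\le 2r^{-1}\|f\|^2+2r\|f'\|^2\quad(0<r\le\ell).
\end{equation}
The first bound is the Cauchy--Schwarz inequality along a path, and the second follows from it by averaging over $y\in B(x,r)$.

Let $-\Delta$ be the self-adjoint operator associated with the form $\|f'\|^2$ on $H^1(\Gamma)$. On a compact graph $\Delta$ is the Kirchhoff Laplacian of \cite{BSW}, and in general it is its Neumann realization; see \cite{DKMPT}. A function in $\Dom(\Delta)$ is continuous and edgewise $H^2$, and its outgoing derivatives sum to zero at each vertex. Conversely, a function with these properties that is supported on finitely many edges belongs to $\Dom(\Delta)$.

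By \eqref{eq:H1} and the Arzel\`a--Ascoli theorem, $H^1(\Gamma)$ is compactly embedded in $L_2(\Gamma)$. Thus $-\Delta$ has eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ and an orthonormal basis of eigenfunctions $\varphi_k$, with $\varphi_0$ constant. Since $\varphi_1$ has a zero, \eqref{eq:H1} gives $\lambda_1\ge\ell^{-2}$.

\section{Whittle--Mat\'ern fields on metric graphs of finite length}\label{sec:fields}
Let $\mathcal W$ be an isonormal Gaussian process on $L_2(\Gamma)$. As in \cite{BSW}, a solution of \eqref{eq:spde} is a random element $u$ of $L_2(\Gamma)$ such that $(u,v)=\mathcal W(\tau^{-1}(\kappa^2-\Delta)^{-\alpha/2}v)$ a.s.\ for each $v\in L_2(\Gamma)$. The variables $\xi_k=\mathcal W(\varphi_k)$ are independent and standard Gaussian.

\begin{Proposition}
For $\alpha>1/2$, equation \eqref{eq:spde} has the a.s.\ unique solution
\begin{equation}\label{eq:KL}
u=\tau^{-1}\sum_{k\ge0}(\kappa^2+\lambda_k)^{-\alpha/2}\xi_k\varphi_k .
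\end{equation}
\end{Proposition}
\begin{proof}
By \eqref{eq:H1} and duality, $\sum_{\lambda_k\le r^{-2}}\varphi_k(x)^2\le4/r$ for $r\le\ell$. Integration over $x$ shows that at most $4\ell/r$ eigenvalues lie in $[0,r^{-2}]$. Hence \eqref{eq:KL} converges in mean square in $L_2(\Gamma)$, and its sum is a solution. Taking $v=\varphi_k$ gives uniqueness.
\end{proof}

\section{Sample path regularity}\label{sec:reg}
We present two theorems. Theorem~\ref{thm:upper} bounds the modulus of continuity of $u$ and its derivatives, and Theorem~\ref{thm:lower} shows that the moduli cannot be improved. Their proofs are deferred to Section~\ref{sec:proofs}. For $0<h\le1$, define
\begin{equation}\label{eq:omega}
\omega_{\alpha,\theta}(h)=
\begin{cases}
h^{\alpha-1/2}\sqrt{\log(\ee/h)}, & 1/2<\alpha\le1,\\
h^{(2\alpha-\theta)/(4-2\theta)}\sqrt{\log(\ee/h)}, & \theta>0,\ 1<\alpha<2-\theta/2,\\
h\log(\ee/h), & \theta>0,\ \alpha=2-\theta/2,\\
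h^{\alpha/2}, & \theta=0,\ 1<\alpha\le2,\\
h, & \alpha>2-\theta/2,
\end{cases}
\end{equation}
and introduce the seminorm
\[
[f]_{\alpha,\theta}=\sup_{x\ne y}\frac{|f(x)-f(y)|}{\omega_{\alpha,\theta}(d(x,y)/\ell)} .
\]
Let $m\ge0$ be the integer for which $1/2<\alpha-m\le3/2$, and let $D^p$ denote the edgewise derivative of order $p$.

\begin{Theorem}\label{thm:upper}
Let $\alpha>1/2$, and let $\Gamma$ be a metric graph of finite length that satisfies \eqref{eq:vol}. Almost surely, the series \eqref{eq:KL} converges uniformly on $\Gamma$ and in $C^m([0,\ell_e])$ on each edge. There is a constant $C$, depending only on $\alpha$ and $\theta$, such that
\begin{enumerate}
\item $\E[u]_{\alpha,\theta}\le CA^{1/2}\tau^{-1}\ell^{\alpha-1/2}$;
\item for even $p\le m$, $D^pu$ is continuous on $\Gamma$ and $\E[D^pu]_{\alpha-p,\theta}\le CA^{1/2}\tau^{-1}\ell^{\alpha-p-1/2}$;
\item for odd $p\le m$, the outgoing derivatives of order $p$ sum to zero at each vertex, and $\E[D^pu_e]_{\alpha-p,1}\le C\tau^{-1}\ell^{\alpha-p-1/2}$ for each edge $e$.
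\end{enumerate}
\end{Theorem}

From now on, $u$ is the continuous version given by Theorem~\ref{thm:upper}.

\begin{Theorem}\label{thm:lower}
Fix $\kappa,\tau>0$.
\begin{enumerate}
\item For every $\Gamma$, every edge $e$ and every $\alpha>1/2$,
\[
\liminf_{h\to0}\frac{\osc(D^mu_e;h)}{\omega_{\alpha-m,1}(h)}>0\quad\text{a.s.}
\]
\item For every $\theta\in(0,1)$ there is a tree of finite length that satisfies \eqref{eq:vol} for some $A$ and on which, for every $1<\alpha\le2-\theta/2$,
\[
\liminf_{h\to0}\frac{\osc(u;h)}{\omega_{\alpha,\theta}(h)}>0\quad\text{a.s.}
\]
\item Let $1<\alpha\le2$, and let $\omega$ be a positive function with $\omega(h)=o(h^{\alpha/2})$ as $h\to0$. There is a tree of finite length on which $\limsup_{h\to0}\osc(u;h)/\omega(h)=\infty$ a.s.
\end{enumerate}
\end{Theorem}

Thus, for no pair $(\alpha,\theta)$ can $\omega_{\alpha,\theta}$ be replaced in Theorem~\ref{thm:upper}(i) by a function of smaller order, even if the constant is allowed to depend on the graph. Part (i), with $m=0$, covers the first line of \eqref{eq:omega}, and the second and third lines for $\theta=1$. Part (ii) covers these two lines for $0<\theta<1$, and part (iii) covers the fourth. The fifth line is optimal because a function with modulus $o(h)$ is constant. The cases $\theta=1$ and $\theta=0$ give the following two corollaries.

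\begin{Corollary}
Let $\Gamma$ be compact and $\alpha>1/2$. Almost surely, for every edge $e$ and as $h\to0$,
\[
\osc(D^mu_e;h)\asymp
\begin{cases}
h^{\alpha-m-1/2}\sqrt{\log(1/h)}, & \alpha-m<3/2,\\
h\log(1/h), & \alpha-m=3/2.
\end{cases}
\]
If $m$ is even, the same holds for $\osc(D^mu;h)$ on the whole graph.
\end{Corollary}

\begin{Corollary}\label{cor:all}
Let $\alpha>1/2$ and $0<\gamma\le1$. The sample paths of $u$ are a.s.\ $\gamma$-H\"older continuous on every metric graph of finite length if and only if $\gamma<\alpha-1/2$ and $\gamma\le\alpha/2$. In that case,
\[
\E\sup_{x\ne y}\frac{|u(x)-u(y)|}{d(x,y)^\gamma}\le C_{\alpha,\gamma}\,\tau^{-1}\ell^{\alpha-1/2-\gamma}.
\]
\end{Corollary}

\begin{Example}
The exponent $\alpha/2$ is already visible on compact graphs. Let $n$ be a power of two, take two stars with $n$ edges of length $1/n$ each, and join their centers $v_\pm$ by an edge of length $h=n^{-2}$. The total length is at most $3$, and \eqref{eq:stars} below gives $\Var(u(v_+)-u(v_-))\ge ch^\alpha$ with $c>0$ independent of $n$. For $1<\alpha<2$, this is of larger order than the corresponding variance for a Mat\'ern process on the line.
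\end{Example}

\begin{Remark}
The proof of Theorem~\ref{thm:upper} only uses that the coefficients in \eqref{eq:KL} with $k\ge1$ are bounded by $\tau^{-1}\lambda_k^{-\alpha/2}$. The theorem therefore also holds for the intrinsic fields of \cite{BCSW}.
\end{Remark}

\section{Proofs of the results in Section~\ref{sec:reg}}\label{sec:proofs}
In Sections~\ref{sec:grad}--\ref{sec:upper} we normalize $\ell=1$, so that $\lambda_1\ge1$. There, $a\lesssim b$ means $a\le Cb$ with $C$ depending at most on $\alpha$ and $\theta$. The facts (G1)--(G4) are stated in Appendix~\ref{app}.

For $0<r\le1$, a \emph{random wave at scale $r$} is a sum $w=\sum_{0<\lambda_k\le r^{-2}}b_k\xi_k\varphi_k$ with deterministic coefficients $|b_k|\le1$. The variance of $w(x)-w(y)$ is at most
\[
Q_r(x,y)=\sum_{0<\lambda_k\le r^{-2}}(\varphi_k(x)-\varphi_k(y))^2 .
\]
This quantity is the supremum of $|v(x)-v(y)|^2$ over $v$ in the span of these eigenfunctions with $\|v\|\le1$. Such $v$ satisfy $\|v'\|\le1/r$, so \eqref{eq:H1} gives
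\begin{equation}\label{eq:Q}
Q_r(x,y)\le\min\{16/r,\ d(x,y)/r^2\}.
\end{equation}

\subsection{Gradient estimates}\label{sec:grad}
We begin with a bound on the gradient in which the number of edges plays no role.

\begin{Lemma}\label{lem:tree}
Let $S\subset\Gamma$ be measurable, and let $f_1,\dots,f_J$ be centered Gaussian vectors in a finite-dimensional subspace of $\Dom(\Delta)$ such that
\begin{equation}\label{eq:hyp}
\sum_j\E(\Delta f_j,v)^2\le\int_Sv^2,\qquad v\in L_2(\Gamma).
\end{equation}
Then $\sum_j\E\|f_j'\|_\infty^4\le C|S|^2$ for an absolute constant $C$.
\end{Lemma}

\begin{proof}
\emph{Step 1: averaging over trees.} Let $\Gamma$ be compact, of any length, and orient its edges. We recall the argument for Kirchhoff's formula \cite{Kir,EZ,KL} in the form that we need. Let $\mathcal Z$ be the space of edgewise constant functions whose inflow equals their outflow at every vertex. Its dimension $b$ is the number of edges minus the number of vertices plus one. Summation by parts shows that $f'\perp\mathcal Z$ for all $f\in H^1(\Gamma)$. Let $z_1,\dots,z_b$ be an orthonormal basis of $\mathcal Z$. By Andr\'eief's identity,
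\begin{equation}\label{eq:andreief}
\int_{\Gamma^b}\det[p_i(y_k)]\det[q_i(y_k)]\,dy=b!\,\det[(p_i,q_k)],\qquad p_i,q_i\in L_2(\Gamma),
\end{equation}
so $P(dy)=\det[z_i(y_k)]^2dy/b!$ is a probability measure on $\Gamma^b$ (a point mass if $b=0$). For $P$-almost every $y$, the determinant is nonzero and the $y_k$ are interior points of distinct edges. Cut $\Gamma$ at these points. The resulting graph $T_y$ has no cycle, since a cycle would give a nonzero element of $\mathcal Z$ that vanishes at every $y_k$. It has one more vertex than it has edges, so it is a tree.

Let $f\in\Dom(\Delta)$, and let $z^y\in\mathcal Z$ be determined by $z^y(y_k)=f'(y_k)$ for all $k$. By Cramer's rule and \eqref{eq:andreief}, the coefficient of $z_i$ in $z^y$ has $P$-mean $(f',z_i)=0$. Hence $f'=\int(f'-z^y)\,P(dy)$. The function $f'-z^y$ has derivative $\Delta f$ on the edges, and its inflow equals its outflow at every vertex of $T_y$, including the new leaves. Root $T_y$ at a vertex. Then $|(f'-z^y)(s)|$ is the absolute value of the integral of $\Delta f$ over the part of $T_y$ that lies beyond $s$.

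Now list the edges of $T_y$ in depth-first order, by a rule that depends only on which edges were cut. Lay them end to end, each directed away from the root, and let $U^y_t$ consist of the first $t$ units of length. Up to a null set, the part beyond $s$ has the form $U^y_{t'}\setminus U^y_t$. Therefore
\begin{equation}\label{eq:kirch}
\|f'\|_\infty\le2\int N_y(\Delta f)\,P(dy),\qquad N_y(g):=\max_t\Bigl|\int_{U^y_t}g\Bigr| .
\end{equation}

\emph{Step 2: a maximal inequality.} Let $\Gamma$ be arbitrary, and let $(U_t)$ be a deterministic increasing family of subsets with $|U_t|=t$. By \eqref{eq:hyp}, $\Delta f_j$ vanishes outside $S$. Hence $\int_{U_t}\Delta f_j=Y_j(|S\cap U_t|)$ for continuous Gaussian processes $Y_j$ on an interval $[0,s_0]$, where $s_0\le|S|$ and $Y_j(0)=0$. Again by \eqref{eq:hyp}, $\sum_j\Var(Y_j(s)-Y_j(s'))\le|s-s'|$, and so
\[
\sum_j\E|Y_j(s)-Y_j(s')|^4\le3|s-s'|^2 .
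\]
Let $\delta_{n,i}Y_j$, $1\le i\le2^n$, be the increments over the dyadic subintervals of generation $n$. Then $\max|Y_j|\le\sum_{n\ge0}(\sum_i|\delta_{n,i}Y_j|^4)^{1/4}$, and Minkowski's inequality gives
\begin{equation}\label{eq:max}
\Bigl(\sum_j\E\max|Y_j|^4\Bigr)^{1/4}\le\sum_{n\ge0}(3\cdot2^{-n}s_0^2)^{1/4}\le C|S|^{1/2}.
\end{equation}
For compact $\Gamma$, the lemma follows from \eqref{eq:kirch}, \eqref{eq:max} and Jensen's inequality.

\emph{Step 3: infinitely many edges.} Let $\Gamma_n\uparrow\Gamma$ be connected compact subgraphs that contain a vertex $o$. Take $f\in\Dom(\Delta)$, put $g=\Delta f$, and let $c_n$ be the mean of $g$ over $\Gamma_n$. Since $(g,1)=0$, we have $c_n\to0$. Let $F_n$ solve $\Delta F_n=g-c_n$ for the Kirchhoff Laplacian of $\Gamma_n$, with $F_n(o)=0$. Thus
\begin{equation}\label{eq:weak}
\int_{\Gamma_n}F_n'v'=-\int_{\Gamma_n}(g-c_n)v,\qquad v\in H^1(\Gamma_n).
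\end{equation}
Taking $v=F_n$ and using \eqref{eq:H1} on $\Gamma_n$, we get $\|F_n'1_{\Gamma_n}\|\le\|g\|$. Along a subsequence on which $F_n'1_{\Gamma_n}$ converges weakly, integration along paths from $o$ shows that $F_n$ converges pointwise to some $F\in H^1(\Gamma)$, and that the weak limit is $F'$. By \eqref{eq:weak}, $(F',v')=-(g,v)=(f',v')$ for all $v\in H^1(\Gamma)$, so $F'=f'$. The norm $\|\cdot\|_\infty$ is lower semicontinuous under weak convergence in $L_2(\Gamma)$. Hence \eqref{eq:kirch}, applied on $\Gamma_n$ with its measure $P_n$, yields
\[
\|f'\|_\infty\le2\liminf_{n\to\infty}\int N_y(\Delta f)\,P_n(dy).
\]
We apply this to each $f_j$ and conclude by Fatou's lemma, Jensen's inequality and \eqref{eq:max}.
\end{proof}

The next lemma localizes the estimate, which is how the volume of balls enters.

\begin{Lemma}\label{lem:local}
If $w$ is a random wave at scale $r$, then $\E\|w'\|_{L_\infty(B(x,r))}\lesssim r^{-2}|B(x,4r)|^{1/2}$ for all $x\in\Gamma$. Consequently, under \eqref{eq:vol},
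\begin{equation}\label{eq:grad}
Q_r(x,y)\lesssim A\,d(x,y)^2r^{\theta-4},\qquad \E\|w'\|_\infty\lesssim A^{1/2}r^{\theta/2-2}\sqrt{\log(\ee/r)} .
\end{equation}
\end{Lemma}

\begin{proof}
We first recall the usual energy proof of finite propagation speed. Let $\rho=d(\cdot,S)$ for a nonempty set $S$, and let $\mu>0$. Let $g$ be a finite combination of eigenfunctions, and let $v$ solve $\partial_t^2v=\Delta v$ with $v(0)=0$ and $\partial_tv(0)=g$. Since $\ee^{\mu\rho}\partial_tv\in H^1(\Gamma)$ and $|\rho'|\le1$,
\[
\frac{d}{dt}\int\ee^{\mu(\rho-t)}\bigl((\partial_tv)^2+v'^2\bigr)
=-\mu\int\ee^{\mu(\rho-t)}\bigl((\partial_tv)^2+v'^2+2\rho'v'\partial_tv\bigr)\le0 .
\]
Hence $\int\ee^{\mu(\rho-t)}(\cos(t\sqrt{-\Delta})g)^2\le\int\ee^{\mu\rho}g^2$ for $t\ge0$, and by density this holds for all $g\in L_2(\Gamma)$. Letting $\mu\to\infty$, we see that if $g$ vanishes outside $S$, then $\cos(t\sqrt{-\Delta})g$ vanishes on $\{\rho>t\}$.

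Let $\psi(t)=(1-\cos t)/t^2=\int_0^1(1-s)\cos(st)\,ds$ and $\Psi=\psi(r\sqrt{-\Delta})$. The operator $\Psi$ maps $L_2(\Gamma)$ into $\Dom(\Delta)$ and enlarges supports by at most $r$. As $\psi\ge1/3$ on $[0,1]$, we can write $w=\Psi g$, where $g$ is a finite Gaussian sum with $\E(g,v)^2\le9\|v\|^2$. Put $f=\Psi(1_{B(x,3r)}g)$. Then $f=w$ on a neighborhood of $B(x,r)$, and
\[
-\Delta f=r^{-2}\bigl(1-\cos(r\sqrt{-\Delta})\bigr)(1_{B(x,3r)}g)
\]
vanishes outside $B(x,4r)$. It follows that $\E(\Delta f,v)^2\le36r^{-4}\int_{B(x,4r)}v^2$. Lemma~\ref{lem:tree}, applied to $r^2f/6$, proves the first claim.

Under \eqref{eq:vol}, we obtain $\E|w'(s)|\lesssim A^{1/2}r^{\theta/2-2}$ for all $s$ in the interior of an edge. We integrate this along paths from $x$ to $y$ for the wave with all $b_k=1$, for which $Q_r(x,y)=\frac\pi2(\E|w(x)-w(y)|)^2$. This gives the first bound in \eqref{eq:grad}. The second follows from (G1), because $\Gamma$ is covered by at most $2/r$ balls of radius $r$.
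\end{proof}

\subsection{Increments of large variance}
Chaining over all of $\Gamma$ produces a factor $\sqrt{\log(1/h)}$. To remove it when $\theta=0$, we show that the bound $Q_r\le d/r^2$ is nearly attained in few places only.

\begin{Lemma}\label{lem:count}
Let $\pi_1,\dots,\pi_n$ be simple paths of length at most $h$ whose pairwise intersections are null sets. Suppose that the endpoints $x_i,y_i$ of $\pi_i$ satisfy $Q_r(x_i,y_i)\ge\eta^2>0$ for all $i$. Then $n\le128\,(h/r^2)^3\eta^{-4}$.
\end{Lemma}

\begin{proof}
Put $\lambda=r^{-2}$. For $a\in\Gamma$, let $G_a\in H^1(\Gamma)$ be the Green function, defined by
\[
(G_a',v')+\lambda(G_a,v)=v(a),\qquad v\in H^1(\Gamma).
\]
It exists by \eqref{eq:H1}, and $G_a(x)=G_x(a)$. Testing with the negative part of $G_a$ and with $v=1$ gives $G_a\ge0$ and $\lambda\int G_a=1$. Testing with $v=\min\{(G_a-b)_+,c\}$, where $b,c\ge0$, gives
\begin{equation}\label{eq:trunc}
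\|v'\|^2\le v(a)\le c .
\end{equation}
If $G_a(x)>G_a(y)$, we choose $b=G_a(y)$ and $c=G_a(x)-G_a(y)$. Then \eqref{eq:H1} and \eqref{eq:trunc} give $c^2\le d(x,y)c$. Hence $|G_a(x)-G_a(y)|\le d(x,y)$ for all $a,x,y$.

Since $(G_x,\varphi_k)=\varphi_k(x)/(\lambda+\lambda_k)$, Parseval's identity shows that
\[
\int_\Gamma(G_a(x_i)-G_a(y_i))^2\,da=\|G_{x_i}-G_{y_i}\|^2\ge\frac{\eta^2}{4\lambda^2}.
\]
Let $c=16h^2\lambda/\eta^2$. By Markov's inequality, the set of $a$ with $\max\{G_a(x_i),G_a(y_i)\}>c$ has measure at most $2/(\lambda c)$. It contributes at most $2h^2/(\lambda c)=\eta^2/(8\lambda^2)$ to the integral. Writing $v_a=\min\{G_a,c\}$ and summing over $i$, we obtain from \eqref{eq:trunc} that
\[
\frac{n\eta^2}{8\lambda^2}\le\int_\Gamma\sum_i(v_a(x_i)-v_a(y_i))^2\,da
\le h\int_\Gamma\sum_i\int_{\pi_i}|v_a'|^2\,da\le hc .
\]
Inserting the value of $c$ proves the lemma.
\end{proof}

\begin{Lemma}\label{lem:osc}
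If $w$ is a random wave at scale $r$ and $M=h/r^2\ge1$, then $\E\osc(w;h)\lesssim\sqrt{M\log(\ee M)}$.
\end{Lemma}

\begin{proof}
Consider the process $(x,y)\mapsto w(x)-w(y)$ on $T=\{(x,y):d(x,y)\le h\}$. The function $\varrho=Q_r^{1/2}$ is a pseudometric on $\Gamma$, and $\varrho\le M^{1/2}$ on $T$ by \eqref{eq:Q}. Fix $0<\eta\le M^{1/2}$ and put $K=M^3\eta^{-4}\ge1$.

Call a simple path heavy if its length is at most $2h$ and its endpoints satisfy $\varrho>\eta$. By Lemma~\ref{lem:count}, there is a maximal family of disjoint heavy paths, and it has at most $CK$ members. Choose a point $z_i$ on each of them. A pair $(x,y)\in T$ with $\varrho(x,y)>\eta$ is joined by a heavy path, which meets a member of the family. Thus $x,y\in B(z_i,4h)$ for some $i$.

Next, suppose that a ball $B(z,4h)$ contains $2n$ points with mutual $\varrho$-distances larger than $\eta$. Join them to $z$ by paths of length at most $5h$, and take a shortest-path tree from $z$ in the union of these paths, regarding $z$ and the $2n$ points as vertices. Pair the points so that the total length of the $n$ connecting paths in the tree is minimal. If two of these paths shared a segment of positive length, an exchange of partners would shorten the total. Their intersections are therefore null sets, and their lengths are at most $10h$. Lemma~\ref{lem:count} gives $n\le CK$. Hence $B(z,4h)$ is covered by $CK$ balls of $\varrho$-radius $\eta$.

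The pairs with $\varrho(x,y)\le\eta$ form a set of diameter at most $2\eta$ in the canonical pseudometric of the process. Altogether, $T$ is covered by $CK^3$ sets of diameter at most $4\eta$. The process vanishes on the diagonal, so (G2) yields
\[
\E\osc(w;h)\lesssim\int_0^{\sqrt M}\sqrt{\log(CM^9\eta^{-12})}\,d\eta\lesssim\sqrt{M\log(\ee M)}.\qedhere
\]
\end{proof}

\subsection{Proof of the upper bounds}\label{sec:upper}
We first treat finite sums. A \emph{sum of order $\alpha$} is a field $f=\sum_{k=1}^Na_k\xi_k\varphi_k$ with deterministic coefficients $|a_k|\le\lambda_k^{-\alpha/2}$.

\begin{Proposition}\label{prp:finite}
Let $f$ be a sum of order $\alpha>1/2$, and assume \eqref{eq:vol}. Then $\E[f]_{\alpha,\theta}\lesssim A^{1/2}$ and $\E\|f\|_\infty\lesssim1$. If $\alpha>3/2$, then also $\E[f_e']_{\alpha-1,1}\lesssim1$ for every edge $e$.
\end{Proposition}

\begin{proof}
We prove the first bound in three cases, which follow the lines of \eqref{eq:omega}.

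\emph{The first three lines.} Let $h=d(x,y)$. Since $\lambda^{-\alpha}=2\alpha\int_0^{\lambda^{-1/2}}r^{2\alpha-1}dr$ and $\lambda_1\ge1$,
\begin{equation}\label{eq:vario}
\Var(f(x)-f(y))\le2\alpha\int_0^1r^{2\alpha-1}Q_r(x,y)\,dr .
\end{equation}
For $\alpha<1$, we split the integral at $r=h$, and \eqref{eq:Q} gives the bound $Ch^{2\alpha-1}$. For $\alpha=1$, the functions $\lambda_k^{-1/2}\varphi_k'$ are orthonormal, so the variance is at most $\sup\{|v(x)-v(y)|^2:\|v'\|\le1\}\le h$. For $1<\alpha\le2-\theta/2$, we split \eqref{eq:vario} at $r_0=h^{1/(2-\theta)}$. Then \eqref{eq:Q} and \eqref{eq:grad} give
\[
\Var(f(x)-f(y))\lesssim hr_0^{2\alpha-2}+Ah^2\int_{r_0}^1r^{2\alpha+\theta-5}dr\lesssim
\begin{cases}
Ah^{(2\alpha-\theta)/(2-\theta)}, & \alpha<2-\theta/2,\\
Ah^2\log(\ee/h), & \alpha=2-\theta/2.
\end{cases}
\]
In each case, Lemma~\ref{lem:chain} gives the claim.

\emph{The fifth line.} Grouping the terms with $4^{j-1}\le\lambda_k<4^j$, we write
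\begin{equation}\label{eq:blocks}
f=\sum_{j\ge1}2^{-(j-1)\alpha}w_j,
\end{equation}
where $w_j$ is a random wave at scale $2^{-j}$. For $\alpha>2-\theta/2$, \eqref{eq:grad} gives
$\E\|f'\|_\infty\lesssim A^{1/2}\sum_j2^{j(2-\theta/2-\alpha)}\sqrt j\lesssim A^{1/2}$.

\emph{The fourth line.} If $\alpha=2$, then $\E(\Delta f,v)^2\le\|v\|^2$, and Lemma~\ref{lem:tree} applies directly. Let $1<\alpha<2$. With $w_j$ as in \eqref{eq:blocks}, set
\[
Z_j=4^{-j}\|w_j'\|_\infty,\qquad S_{j,n}=\osc(w_j;4^{n-j}),\qquad j\ge1,\ n\in\mathbb Z .
\]
Different $w_j$ involve different eigenfunctions, so the fields $4^{-j}w_j$ satisfy \eqref{eq:hyp} with $S=\Gamma$. Hence $\sum_j\E Z_j^4\lesssim1$. Since $S_{j,n}\le4^nZ_j$, it follows that
\begin{equation}\label{eq:low}
\E\sup_jS_{j,n}\lesssim4^n .
\end{equation}
For $n\ge0$, Lemma~\ref{lem:osc} gives $\E S_{j,n}\lesssim2^n\sqrt{n+1}$. Put $\delta=(\alpha-1)/2$. A weighted geometric mean of this bound and $\E S_{j,n}\le4^n\E Z_j$ is
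\[
\E S_{j,n}\lesssim2^{n(1+\delta)}\sqrt{n+1}\,(\E Z_j)^\delta .
\]
With $p=4/\delta$, (G1) now gives
\begin{equation}\label{eq:high}
\E\sup_jS_{j,n}\le\Bigl(\sum_j\E S_{j,n}^p\Bigr)^{1/p}\lesssim\Bigl(\sum_j(\E S_{j,n})^p\Bigr)^{1/p}\lesssim2^{n(1+\delta)}\sqrt{n+1}.
\end{equation}
If $4^{-i-1}<d(x,y)\le4^{-i}$, then $|w_j(x)-w_j(y)|\le S_{j,j-i}$. Therefore
\[
\frac{|f(x)-f(y)|}{d(x,y)^{\alpha/2}}\le4^\alpha\sum_{n\in\mathbb Z}2^{-n\alpha}\sup_jS_{j,n}.
\]
The right-hand side does not depend on $x$ and $y$. Its expectation is bounded by \eqref{eq:low} for $n<0$ and by \eqref{eq:high} for $n\ge0$, because $1+\delta<\alpha<2$. This completes the proof of the first bound.

Since $f$ has mean zero, it vanishes somewhere. Thus $\|f\|_\infty\lesssim[f]_{\alpha,0}$, and the case $\theta=0$, $A=1$ gives the second bound.

It remains to consider $f_e'$. If $\alpha>5/2$, then $\Delta f$ is a sum of order $\alpha-2>1/2$, and $[f_e']_{\alpha-1,1}\le\|\Delta f\|_\infty$ gives the claim. Let $3/2<\alpha\le5/2$, and let $I=[t,t+h]\subset[0,\ell_e]$, so that $f_e'(t+h)-f_e'(t)=(\Delta f,1_I)$. Let $\Pi_j$ be the spectral projection of $-\Delta$ for $[4^{j-1},4^j)$, and put $r=2^{-j}$. By \eqref{eq:H1} and duality, $\|\Pi_j1_I\|^2\le4h^2/r$. Let $v(s)=\min\{1,(s-t)/r,(t+h-s)/r\}$ on $I$, and $v=0$ elsewhere. Then $\|1_I-v\|^2\le2r$ and $\|\Pi_jv\|^2\le4r^2\|v'\|^2\le8r$, so also $\|\Pi_j1_I\|^2\lesssim r$. Hence
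\[
\Var(\Delta f,1_I)\lesssim\sum_{j\ge1}4^{j(2-\alpha)}\min\{2^{-j},2^jh^2\}\lesssim
\begin{cases}
h^{2\alpha-3}, & \alpha<5/2,\\
h^2\log(\ee/h), & \alpha=5/2.
\end{cases}
\]
Lemma~\ref{lem:chain}, applied on $[0,\ell_e]$, finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Dividing all lengths by $\ell$ preserves \eqref{eq:vol}, and multiplies $\lambda_k$ by $\ell^2$ and $\varphi_k$ by $\ell^{1/2}$. Without its constant term, a partial sum of \eqref{eq:KL} is therefore $\tau^{-1}\ell^{\alpha-1/2}$ times a sum of order $\alpha$ on the rescaled graph. Each derivative contributes a factor $\ell^{-1}$. We may thus assume that $\ell=\tau=1$.

If $f$ is a sum of order $\alpha$, then $D^{2i}f=\Delta^if$ is a sum of order $\alpha-2i$. Hence Proposition~\ref{prp:finite} gives the bounds (i)--(iii) for the partial sums, uniformly in the number of terms. The partial sums also satisfy the stated vertex conditions.

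Choose $\beta$ with $m+1/2<\beta<\alpha$. The sum $f$ of the terms with $1\le N\le k\le N'$ is $\lambda_N^{-(\alpha-\beta)/2}$ times a sum of order $\beta$. For even $p\le m$, Proposition~\ref{prp:finite} shows that $\E\|D^pf\|_\infty\to0$ as $N\to\infty$, uniformly in $N'$. For odd $p\le m$, the same holds on each edge, since the mean value theorem gives
\[
\|D^pf_e\|_\infty\le C[D^pf_e]_{\beta-p,1}+2\ell_e^{-1}\|D^{p-1}f\|_\infty .
\]
Thus \eqref{eq:KL} converges in mean in the space of uniformly continuous functions on $\Gamma$, which is separable because $\Gamma$ is totally bounded, and in each $C^m([0,\ell_e])$. By (G4), it converges almost surely. The vertex conditions pass to the limit, and so do the bounds, by Fatou's lemma.
\end{proof}

\subsection{Proof of the lower bounds}
We no longer normalize $\ell$. Constants may now depend on $\alpha,\theta,\kappa,\tau$, but not on the graph. Fix an integer $q>\alpha/2$. The following lemma combines test functions at different scales, by the standard argument behind the $J$-method of interpolation.

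\begin{Lemma}\label{lem:test}
Let $R$ be a finite subset of $\{1,\frac12,\frac14,\dots\}$. For each $r\in R$, let $f_{r,1},\dots,f_{r,K}\in\Dom(\Delta^q)$ have disjoint supports and satisfy
\begin{equation}\label{eq:norm}
\|f_{r,i}\|+r^{2q}\|\Delta^qf_{r,i}\|\le r^\alpha .
\end{equation}
Let $\Lambda_1,\dots,\Lambda_K$ be finite linear combinations of point evaluations of edgewise derivatives of order at most $m$. Suppose that $\Lambda_if_{r,i'}=0$ for $i\ne i'$ and that $\sum_r(\Lambda_if_{r,i})^2\ge s^2>0$ for all $i$. Then the covariance matrix of $(\Lambda_iu)_{i\le K}$ is at least $cs^2$ times the identity, for a constant $c>0$. Moreover, for $K$ larger than an absolute constant,
\begin{equation}\label{eq:small}
\bbP\Bigl(\max_i|\Lambda_iu|\le s\sqrt{c\log K}\Bigr)\le\exp(-K^{1/3}).
\end{equation}
\end{Lemma}

\begin{proof}
For real numbers $c_{r,i}$, let $g_r=\sum_ic_{r,i}f_{r,i}$ and $f=\sum_rg_r$. Since $0<\alpha<2q$, we have $\sum_{r\in R}r^{2\alpha}(1+r^2\lambda)^{-2q}\lesssim(1+\lambda)^{-\alpha}$ for $\lambda\ge0$. The Cauchy--Schwarz inequality therefore gives
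\[
(\kappa^2+\lambda_k)^\alpha(f,\varphi_k)^2\lesssim\sum_rr^{-2\alpha}(1+r^2\lambda_k)^{2q}(g_r,\varphi_k)^2 .
\]
Summing over $k$, and using \eqref{eq:norm} and the disjointness of the supports, we get
\[
\sum_k(\kappa^2+\lambda_k)^\alpha(f,\varphi_k)^2\lesssim\sum_rr^{-2\alpha}\bigl(\|g_r\|^2+r^{4q}\|\Delta^qg_r\|^2\bigr)\le\sum_{r,i}c_{r,i}^2 .
\]
Let $\Lambda=\sum_it_i\Lambda_i$. The eigenfunction expansion of $f$ converges in $H^{2q}(e)$ on every edge, and hence in $C^m([0,\ell_e])$, because $2q\ge m+1$. Thus $\Lambda f=\sum_k(f,\varphi_k)\Lambda\varphi_k$. By Theorem~\ref{thm:upper}, $\Var(\Lambda u)=\tau^{-2}\sum_k(\kappa^2+\lambda_k)^{-\alpha}(\Lambda\varphi_k)^2$. Consequently $(\Lambda f)^2\lesssim\Var(\Lambda u)\sum c_{r,i}^2$, and the choice $c_{r,i}=\Lambda f_{r,i}$ gives
\[
\Var(\Lambda u)\ge c\sum_{r,i}(\Lambda f_{r,i})^2\ge cs^2\sum_it_i^2 .
\]
By (G3), the probability in \eqref{eq:small} is at most $\bbP(|\xi_0|\le\sqrt{\log K})^K$. Finally, $\bbP(|\xi_0|>\sqrt{\log K})\ge K^{-2/3}$ for large $K$.
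\end{proof}

The trees in Theorem~\ref{thm:lower} are built from \emph{dumbbells}. A dumbbell consists of a central edge of length $h$, with endpoints $v_\pm$, and of two identical finite stars centered at $v_+$ and $v_-$. One longest edge of each star is called its stem. Dumbbells are attached to each other only at the outer ends of the stems. Let $n(r)$ be the number of edges of length at least $r$ in one star, and let $V(r)=\sum_e\min\{\ell_e,r\}$, where the sum is over the edges of one star.

Fix a smooth function $\chi$ on $[0,\infty)$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. Suppose that $n(r)\ge1$ and $n(r)h\le r$, and put $b=n(r)h/(2r)\le1/2$. We define a function $g_r$ that vanishes outside the dumbbell and is odd under its reflection. On the central edge, $g_r$ is affine with $g_r(v_\pm)=\pm b$. On an edge $e$ of the star at $v_+$, parameterized from $v_+$, we set
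\[
g_r(t)=(b+t/r)\chi(t/r)\quad\text{if }\ell_e\ge r,\qquad g_r(t)=b\quad\text{if }\ell_e<r .
\]
The outgoing derivatives at $v_+$ sum to $n(r)/r-2b/h=0$, and $g_r$ is constant near the outer ends of the stars. Moreover, $g_r''$ is smooth and vanishes near all vertices. Hence $g_r\in\Dom(\Delta^q)$. We have $|g_r|+r^{2q}|\Delta^qg_r|\lesssim1$, and the support has measure at most $h+2V(r)\le3V(r)$. Therefore
\begin{equation}\label{eq:dumb}
\|g_r\|+r^{2q}\|\Delta^qg_r\|\lesssim V(r)^{1/2},\qquad g_r(v_+)-g_r(v_-)=n(r)h/r .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $J\ge1$, let $R_J=\{2^{-j}:J\le j\le2J\}$.

(i) Let $h=4^{-J}$ and $K=\lfloor\ell_e2^J/3\rfloor$, and choose $K$ disjoint intervals $(t_i-2^{-J},t_i+2^{1-J})$ in $[0,\ell_e]$. Let $\phi\in C_c^\infty((-1,2))$ satisfy $\phi(t)=t^{m+1}$ on $[0,1]$. For a small constant $c_0$, the functions $f_{r,i}(t)=c_0r^{\alpha-1/2}\phi((t-t_i)/r)$, $r\in R_J$, extended by zero, satisfy \eqref{eq:norm}. Let $\Lambda_if=D^mf_e(t_i+h)-D^mf_e(t_i)$. Then
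\[
\Lambda_if_{r,i}=c_0(m+1)!\,h\,r^{\alpha-m-3/2}.
\]
Lemma~\ref{lem:test} thus applies with $s\asymp h^{\alpha-m-1/2}$ if $\alpha-m<3/2$, and with $s\asymp h\sqrt J$ if $\alpha-m=3/2$. In both cases $s\sqrt{\log K}\asymp\omega_{\alpha-m,1}(h)$ for large $J$. By \eqref{eq:small} and the Borel--Cantelli lemma, the claim holds along $h=4^{-J}$. It extends to all $h\to0$ because $\osc$ is monotone in $h$.

(ii) Put $n_r=\lceil r^{\theta-1}\rceil$. Let $\mathcal B_J$ be the dumbbell whose central edge has length $h_J=4^{-J}/n_{4^{-J}}\asymp4^{-J(2-\theta)}$, whose stems have length $2^{-J\theta}$, and whose other edges have lengths in $R_J$, in such numbers that $n(r)=n_r$ for all $r\in R_J$. This is possible because $n_r\ge1$ is nonincreasing in $r$. Since $0<\theta<1$, the length of $\mathcal B_J$ is $O(2^{-J\theta})$, and the edges $e$ other than the central edge and the stems satisfy
\begin{equation}\label{eq:pend}
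\sum_e\min\{\ell_e,t\}\le2\sum_{r\in R_J}n_r\min\{r,t\}\lesssim t^\theta,\qquad t>0 .
\end{equation}
Let $\Gamma$ be the chain obtained by joining, stem to stem, $K_J=\lceil2^{J\theta/2}\rceil$ copies of $\mathcal B_J$ for $J=1,2,\dots$ in succession. This is a tree of finite length with finite degrees.

We verify \eqref{eq:vol}. The stems and central edges form a line, which a ball of radius $t\le1$ meets in an interval of length at most $2t$. The length of a dumbbell is comparable to the length of its part of the line. Hence the dumbbells whose parts lie within the interval have total length $O(t)$. At most two other dumbbells meet the ball in a set of positive measure, and by \eqref{eq:pend} each contributes $O(t^\theta)$. This proves \eqref{eq:vol}.

For $r\in R_J$ we have $n(r)h_J\le r$ and $V(r)\lesssim r^\theta$. On the $i$th copy of $\mathcal B_J$, let $f_{r,i}=c_0r^{\alpha-\theta/2}g_r$ and $\Lambda_if=f(v_+)-f(v_-)$. By \eqref{eq:dumb}, condition \eqref{eq:norm} holds for small $c_0$, and $\Lambda_if_{r,i}\ge c_0h_Jr^{\alpha+\theta/2-2}$. Lemma~\ref{lem:test} therefore applies with
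\[
s\asymp h_J^{(2\alpha-\theta)/(4-2\theta)}\quad\text{if }\alpha<2-\theta/2,\qquad s\asymp h_J\sqrt J\quad\text{if }\alpha=2-\theta/2 .
\]
In both cases $s\sqrt{\log K_J}\asymp\omega_{\alpha,\theta}(h_J)$. Since $h_J/h_{J+1}$ is bounded, we conclude as in (i).

(iii) Let $a\le1\le n$ be powers of two. Consider the dumbbell whose stars have $n$ edges of length $r=a/n$ and whose central edge has length $h=r/n$. Its length is at most $3a$, and $V(r)=a$ and $r^2=ah$. Lemma~\ref{lem:test}, with the single function $c_0r^\alpha a^{-1/2}g_r$, gives
\begin{equation}\label{eq:stars}
\Var(u(v_+)-u(v_-))\ge c\,r^{2\alpha}a^{-1}=c\,a^{\alpha-1}h^\alpha,
\end{equation}
where $c$ does not depend on the rest of the graph. Let $\Gamma$ be a chain of such dumbbells with $a_k=2^{-k}$, $k\ge1$, and with $n_k$ so large that $a_k^{\alpha-1}h_k^\alpha\ge k\,\omega(h_k)^2$. Let $X_k$ be the increment of $u$ over the $k$th central edge, divided by $\omega(h_k)$. These Gaussian variables have variances tending to infinity. Thus $\bbP(\sup_k|X_k|\le t)\le\inf_k\bbP(|X_k|\le t)=0$ for every $t$, which proves (iii).
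\end{proof}

\section{Discussion}\label{sec:disc}
We have determined how the smoothness of a Whittle--Mat\'ern field depends on $\alpha$ and on the volume growth of the graph. For $\alpha\le1$, the Euclidean modulus holds on every graph of finite length, and for $\alpha\ge2$ the field is always Lipschitz continuous. In between, the geometry matters, because a short edge that joins two heavily branched parts of a network can carry increments that are much larger than on the line. Estimates of $\alpha$ that are based on the scaling of increments should therefore be interpreted with care on such networks.

Our results identify the order of the modulus of continuity, but not the limiting constants. We have also assumed that $\kappa$ and $\tau$ are constant. It would be of interest to obtain graph-independent estimates for the non-stationary models of \cite{BKKS,BRS}, and for other vertex conditions, for which the representation by spanning trees is not directly available.

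\appendix
\section{Estimates for Gaussian processes}\label{app}
We use the following standard facts; see \cite{LT}. All constants in (G1) and (G2) are absolute.
\begin{itemize}
\item[(G1)] If $Z$ is a seminorm of a finite-dimensional centered Gaussian vector, then $(\E Z^p)^{1/p}\le C\sqrt p\,\E Z$ for $p\ge1$. By Markov's inequality and a union bound, any sequence of such variables with $\E Z_i\le1$ satisfies $\E\sup_iZ_i/\sqrt{\log(\ee i)}\le C$.
\item[(G2)] (Dudley) Let $X$ be a separable centered Gaussian process on $T$, and let $N(\eta)$ be the number of balls of radius $\eta$ needed to cover $T$ in the canonical pseudometric $\Var(X_s-X_t)^{1/2}$. Then $\E\sup_{s,t}|X_s-X_t|\le C\int_0^\infty\sqrt{\log N(\eta)}\,d\eta$.
\item[(G3)] (Anderson) If $X$ and $Y$ are centered Gaussian vectors and the covariance matrix of $X$ dominates that of $Y$, then $\bbP(X\in F)\le\bbP(Y\in F)$ for every closed symmetric convex set $F$.
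\item[(G4)] (L\'evy--It\^o--Nisio) A series of independent symmetric random elements of a separable Banach space that converges in probability converges almost surely.
\end{itemize}
We also need the following form of the classical chaining bound.

\begin{Lemma}\label{lem:chain}
Let $(T,d)$ be a metric space of diameter at most $1$ that has a $\delta$-net with at most $2/\delta$ points for every $\delta\le1$. Let $\sigma(h)=h^\gamma\log^a(\ee/h)$, where $\gamma>0$ and $a\ge0$. If $f$ is a continuous centered Gaussian field with $\Var(f(x)-f(y))\le\sigma(d(x,y))^2$, then
\[
\E\sup_{x\ne y}\frac{|f(x)-f(y)|}{\sigma(d(x,y))\sqrt{\log(\ee/d(x,y))}}\le C_{\gamma,a}.
\]
\end{Lemma}

\begin{proof}
For $n\ge0$, let $T_n$ be a $2^{-n}$-net with at most $2^{n+1}$ points. Let $Y_n$ be the largest absolute increment of $f$ over pairs in $T_n\cup T_{n+1}$ at distance at most $3\cdot2^{-n}$. There are at most $36\cdot4^n$ such pairs, and their standard deviations are $O(\sigma(2^{-n}))$. By (G1), the variable $Y=\sup_nY_n/(\sigma(2^{-n})\sqrt{n+1})$ satisfies $\E Y\le C_{\gamma,a}$. If $2^{-n-1}<d(x,y)\le2^{-n}$, we approximate $x$ and $y$ by nearest points of $T_k$, $k\ge n$, and obtain
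\[
|f(x)-f(y)|\le3Y\sum_{k\ge n}\sigma(2^{-k})\sqrt{k+1}\le C_{\gamma,a}\,Y\sigma(2^{-n})\sqrt{n+1}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABS} E.~Awadelkarim, D.~Bolin and A.~B.~Simas (2025). Fractional and integer order Sobolev spaces for compact metric graphs. arXiv:2512.13308.

\bibitem{BL} F.~Baudoin and C.~Lacaux (2020). Fractional Gaussian fields on the Sierpinski gasket and related fractals. arXiv:2003.04408.

\bibitem{BM} P.~Bifulco and D.~Mugnolo (2023). On the Lipschitz continuity of the heat kernel. arXiv:2307.08889.

\bibitem{BCSW} D.~Bolin, J.~Cordeiro, A.~B.~Simas and J.~Wallin (2026). Intrinsic Gaussian fields and exact nonparametric regression on metric graphs. arXiv:2612.00214.

\bibitem{BKKS} D.~Bolin, M.~Kov\'acs, V.~Kumar and A.~B.~Simas (2024). Regularity and numerical approximation of fractional elliptic differential equations on compact metric graphs. \emph{Math. Comp.} \textbf{93}. arXiv:2302.03995.

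\bibitem{BRS} D.~Bolin, L.~Riera-Segura and A.~B.~Simas (2025). A new class of non-stationary Gaussian fields with general smoothness on metric graphs. arXiv:2501.11738.

\bibitem{BSW} D.~Bolin, A.~B.~Simas and J.~Wallin (2024). Gaussian Whittle--Mat\'ern fields on metric graphs. \emph{Bernoulli} \textbf{30}. arXiv:2205.06163.

\bibitem{CGT} J.~Cheeger, M.~Gromov and M.~Taylor (1982). Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. \emph{J. Differential Geom.} \textbf{17} 15--53.

\bibitem{DKMPT} M.~D\"ufel, J.~B.~Kennedy, D.~Mugnolo, M.~Pl\"umer and M.~T\"aufer (2022). On the spectrum of infinite quantum graphs. arXiv:2207.04024.

\bibitem{EZ} S.~M.~Ermakov and V.~G.~Zolotukhin (1960). Polynomial approximations and the Monte-Carlo method. \emph{Theory Probab. Appl.} \textbf{5} 428--431.

\bibitem{KL} A.~Kassel and T.~L\'evy (2022). On the mean projection theorem for determinantal point processes. arXiv:2203.04628.

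\bibitem{Kir} G.~Kirchhoff (1847). Ueber die Aufl\"osung der Gleichungen, auf welche man bei der Untersuchung der linearen Vertheilung galvanischer Str\"ome gef\"uhrt wird. \emph{Ann. Phys. Chem.} \textbf{72} 497--508.

\bibitem{LT} M.~Ledoux and M.~Talagrand (1991). \emph{Probability in Banach Spaces}. Springer, Berlin.
\end{thebibliography}

\end{document}
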